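# Deterministic Constant-Modulus Toeplitz Matrices with Order-Optimal Coherence for Polynomially Many Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—For all integers $2\le m\le n$, we construct an $m\times n$ Toeplitz matrix with constant-modulus complex entries and coherence $O\big(\log n/(\sqrt m\,\log m)\big)$. The construction is deterministic and takes polynomial time. For fixed $r$ and $2m\le n\le m^r$, the coherence is within a constant factor of the Welch bound. The earlier guarantees known to us for such matrices, random ones included, reach this order only when $n/m$ is bounded. The entries can be scaled $Q$th roots of unity for any $Q\ge\max\{3,\sqrt{\log m}\}$. The design modulates the phase of a chirp by hopping tones, and uses vector balancing to control short lags. The constants are large, so the gain is asymptotic.**

***Index Terms*—Coherence, Compressive sensing, Discrepancy, Frequency hopping, Toeplitz matrix, Welch bound.**

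## I. Introduction

Compressed sensing seeks a $k$-sparse vector $\mathbf x\in\mathbb C^n$ from $m\le n$ noisy measurements $\mathbf y=\mathbf\Phi\mathbf x+\mathbf e$. Stable recovery is possible when $\mathbf\Phi$ has the restricted isometry property (RIP) of order $2k$ with a small constant [1]. The RIP of order $k$ with constant $\delta_k$ means that

$$(1-\delta_k)\|\mathbf x\|_2^2\le\|\mathbf\Phi\mathbf x\|_2^2\le(1+\delta_k)\|\mathbf x\|_2^2$$

for all $k$-sparse $\mathbf x$. For a matrix with unit-norm columns $\boldsymbol\phi_i$, the usual certificate is the coherence

$$\mu(\mathbf\Phi)=\max_{i\ne i'}|\langle\boldsymbol\phi_i,\boldsymbol\phi_{i'}\rangle|,$$

since Gershgorin's theorem gives $\delta_k\le(k-1)\mu(\mathbf\Phi)$. Every such matrix obeys the Welch bound [2]

$$\mu(\mathbf\Phi)\ge\sqrt{\frac{n-m}{m(n-1)}}.\tag{1}$$

Thus $m^{-1/2}$ is the best possible order once $n\ge2m$. We show that Toeplitz matrices with constant-modulus entries attain this order whenever $n$ is polynomially bounded in $m$.

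### A. Application

Suppose that a channel with $n$ taps is probed by $m+n-1$ pilot symbols. Then $m$ received samples depend on the pilots alone, and they are Toeplitz measurements of the channel [3], [4]. Constant-modulus pilots minimize the peak-to-average power ratio, and a small phase alphabet simplifies the transmitter. For a long sparse channel one would like $m\ll n$, so the dependence of the coherence on $n/m$ matters.

### B. Related Works

Our starting point is the theorem of Mohaghegh Dolatabadi and Amini [3], whose design is related to that of Saligrama [5]. For prime $n$, their cubic-phase Toeplitz matrix uses $3n$ phases and satisfies

$$\mu(\mathbf\Phi)<\frac1m\sqrt{m+\tfrac1n(2m+n)(m+n\log n)}=O\Big(\frac{\sqrt{n\log n}}{m}\Big).\tag{2}$$

Sharper estimates for quadratic exponential sums remove the logarithm [6]; see [7] for explicit bounds and their use in sequence design. Kasugai [8, Thm. 1.2] recently found binary maximal-length sequences of period $N$ whose cyclic interval sums are all $O(\sqrt N)$. By the shift-and-add property, these yield binary Toeplitz matrices with coherence $O(\sqrt n/m)$. Such bounds have optimal order for bounded $n/m\ge2$, but they say nothing when $n\ge m^2$.

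For large aspect ratios, the best guarantee known to us is the probabilistic bound $O(\sqrt{\log n/m})$ of Haupt, Bajwa, Raz and Nowak [4]. Without the Toeplitz constraint, DeVore's matrices [9] achieve $O\big(\log n/(\sqrt m\log m)\big)$. A difficulty in transferring algebraic designs to the Toeplitz setting is that the columns are overlapping windows of one sequence. Their inner products become incomplete sums, and completing these sums costs a logarithm, as in [10].

Arguments that bypass coherence give higher RIP orders, both for random convolutions [11] and for explicit matrices without Toeplitz structure [12], [13]. Our subject is the coherence itself.

### C. Contributions

We prove the bound $O\big(\log n/(\sqrt m\log m)\big)$ for constant-modulus Toeplitz matrices of every size $2\le m\le n$. This is the order of DeVore's bound. It improves on the Toeplitz guarantees above whenever $n/m\to\infty$ and $\log n=o(\log^2m)$, and it determines the optimal order for $2m\le n\le m^r$ with $r$ fixed. About $\sqrt{\log m}$ phases suffice.

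The design has three ingredients.

1. An algebraic hopping pattern ensures that two windows share a frequency only a few times. The principle comes from polynomial hopping codes [14] and also underlies [9]. Rational functions were used for cyclically permutable codes in [15], and codewords were concatenated into sequences with distinguishable windows in [16].
2. The tones are switched on and off smoothly inside the phase, at the classical carrier null of frequency modulation. This keeps the modulus constant and avoids the logarithm caused by abrupt hops.
3. The switching times and some auxiliary bits are chosen by vector balancing in the manner of Beck [17], which controls the short lags.

### D. Outline

Section II develops the tools. Section III gives the design and proves the bounds. Section IV compares the guarantees, and Section V concludes.

## II. Mathematical Preliminaries

We write $e(x)=\exp(\mathrm j2\pi x)$, and $\|x\|$ for the distance from a real number $x$ to $\mathbb Z$. Logarithms are natural unless a base is shown. In Sections II and III, all implied constants are absolute. Running times count operations on real numbers and evaluations of elementary and Bessel functions.

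The first lemma bounds exponential sums with smooth weights.

**Lemma 1.** *Let $L\ge1$ and $1\le\kappa\le14$ be integers. Let $g$ be smooth and supported in an interval of length $4$, with $|g^{(l)}|\le B$ for $0\le l\le\kappa$. Then, for real $\xi$,*

$$\sum_{t\in\mathbb Z}g(t/L)e(\xi t)=O\big(BL(1+L\|\xi\|)^{-\kappa}\big).$$

*Proof.* The sum is trivially $O(BL)$. Multiplying it by $(1-e(\xi))^\kappa$ replaces $g(t/L)$ by its $\kappa$th backward difference in $t$. That difference has $O(L)$ nonzero values, each of modulus at most $BL^{-\kappa}$. Now use $|1-e(\xi)|\ge4\|\xi\|$. □

The next lemma supplies the hopping pattern.

**Lemma 2.** *Let $n\ge2$, let $p$ be prime, and suppose that $d=3+\lceil\log n/\log p\rceil<p$. In time polynomial in $n$ and $p$, one can compute $f_{-1},\dots,f_n\in\{0,\dots,p-1\}$ with the following property. Let $S\subset\mathbb Z$ be finite, and let $\boldsymbol\nu\in\mathbb Z^S$ be nonzero modulo $p$. Let $U$ be an interval of at most $p$ integers with $U+S\subset[-1,n]$. Then, for every $c$, the congruence*

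$$\sum_{i\in S}\nu_if_{u+i}\equiv c\pmod p\tag{3}$$

*has at most $|S|(|S|+1)d$ solutions $u\in U$.*

*Proof.* We have $d\ge4$ and $p\ge5$. There are at least $(p^d-2p^{d/2})/d\ge p^d/(2d)$ monic irreducible polynomials of degree $d$ over $\mathbb F_p$. The translation $X\mapsto X+a$ adds $da$ to the coefficient of $X^{d-1}$. Hence that coefficient vanishes for at least $p^{d-1}/(2d)\ge pn/2\ge2n$ of these polynomials.

Choose distinct such polynomials $P_l$ for $-1\le l\le\lfloor n/p\rfloor$. Exhaustive search suffices, since $p^d\le np^4$. They have no roots in $\mathbb F_p$, so we may define

$$f_u\equiv P_{\lfloor u/p\rfloor}(u)^{-1}\pmod p.$$

Split $U$ into at most $|S|+1$ intervals on which every $l_i=\lfloor(u+i)/p\rfloor$, $i\in S$, is constant. On one such interval put $T_i(X)=P_{l_i}(X+i)$.

These irreducible polynomials are distinct. Indeed, if $T_i=T_{i'}$, their coefficients of $X^{d-1}$ give $i\equiv i'\pmod p$. Then $l_i=l_{i'}$, and so $u+i=u+i'$.

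Every solution of (3) in this interval is a root of

$$\sum_{i\in S}\nu_i\prod_{i'\ne i}T_{i'}-c\prod_{i\in S}T_i.$$

This polynomial has degree at most $|S|d$. It is nonzero, because it is not divisible by $T_i$ when $\nu_i\not\equiv0$. The elements of $U$ are distinct modulo $p$, so the count follows. □

We also use the Beck–Fiala theorem in its vector form.

**Theorem 1** ([18]). *If $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^D$ satisfy $\|\mathbf v_u\|_1\le1$, one can find in deterministic polynomial time signs $\epsilon_u\in\{\pm1\}$ with $\|\sum_u\epsilon_u\mathbf v_u\|_\infty\le2$.*

Call $\mathbf v\in\mathbb R^D$ *decaying* if $|v(i)|\le i^{-14}$ for all $i$. The existence statement in the next lemma is essentially Beck's [17], as is the idea of repeated grouping. We give a proof that also provides the running time.

**Lemma 3.** *Given decaying vectors $\mathbf v_1,\dots,\mathbf v_N$, one can find in deterministic polynomial time signs for which all prefix sums $\sum_{u\le V}\epsilon_u\mathbf v_u$ have sup norm $O(1)$.*

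*Proof.* For an integer $q\ge64$, let

$$\mathcal B(q)=\{\mathbf v:\ |v(i)|\le\min(q^{-5},q^2i^{-14})\text{ for all }i\}.$$

After division by $64^5$, our vectors lie in $\mathcal B(64)$. We describe a reduction from a list in $\mathcal B(q)$ to a list, no longer than the first, in $\mathcal B(q^2)$.

Read the vectors in order into a pool. Whenever the pool has $q^2$ members, consider its $2^{q^2}$ subset sums. Their coordinates lie in $[-q^{-3},q^{-3}]$. Since $(2q^7)^q<2^{q^2}$, two of these sums differ by at most $q^{-10}$ in every coordinate $i\le q$.

Their difference $\mathbf v'$ is a signed sum of a nonempty set of pool members. It also satisfies $|v'(i)|\le q^4i^{-14}$ for all $i$, and this is below $q^{-10}$ for $i>q$. Thus $\mathbf v'\in\mathcal B(q^2)$. Append $\mathbf v'$ to the new list and remove its constituents from the pool.

Any signs for the new list induce signs for the old one, with $+1$ for the members never removed. An old prefix sum is a new prefix sum plus a signed sum of the pool at that moment. The latter has sup norm at most $q^{-3}$.

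Put $\Lambda=1+\lceil\log_2N\rceil$. Apply the reduction with $q=64,64^2,64^4,\dots$ as long as $q^2\le\Lambda$. Each search involves at most $4N$ subsets, and the errors $q^{-3}$ sum to less than $1$. The final list lies in $\mathcal B(q)$ with $q^2>\Lambda$. Its vectors satisfy

$$|v(i)|\le(q^{-5})^{6/7}(q^2i^{-14})^{1/7}=q^{-4}i^{-2},$$

so their $\ell_1$ norms are at most $2\Lambda^{-2}$.

Introduce one block of $D$ coordinates for each dyadic index interval of length $1,2,\dots,2^{\Lambda-1}$. Copy each final vector into the $\Lambda$ blocks whose intervals contain its index. The enlarged vectors have $\ell_1$ norm at most $2/\Lambda$. By Theorem 1, there are signs making every dyadic sum at most $4/\Lambda$ in sup norm. A prefix is a disjoint union of at most $\Lambda$ dyadic intervals, so its sum has sup norm at most $4$. □

We need a version with many choices and local dependence. The first part of its proof is the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [19].

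**Lemma 4.** *Let $|\Omega|$ be a power of two, and let $\mathbb E$ denote the average over independent uniform $\omega_u\in\Omega$. Suppose that $\mathbf Y_0,\dots,\mathbf Y_N\in\mathbb R^D$ are functions of $\omega=(\omega_u)$ with decaying values, and that $\mathbf Y_u$ depends only on $\omega_{u-3},\dots,\omega_{u+3}$. In deterministic time polynomial in $N$, $D$ and $|\Omega|$, one can choose $\omega$ so that*

$$\Big\|\sum_{u\in U}(\mathbf Y_u-\mathbb E\mathbf Y_u)\Big\|_\infty=O(1)$$

*for every interval $U\subset\{0,\dots,N\}$.*

*Proof.* It suffices to treat prefixes. First consider mean-zero functions $\mathbf X_v(\omega_v)$ with decaying values. Start with the uniform probability distribution on $\Omega$ for each $v$.

Suppose that all probabilities are multiples of $2^{-l}$, where $l\ge1$. For each $v$, an even number of them are odd multiples, so we can pair the corresponding elements of $\Omega$. List the vectors $\frac12(\mathbf X_v(a)-\mathbf X_v(a'))$ for all pairs $(a,a')$, in order of $v$, and apply Lemma 3. Within each pair, move mass $2^{-l}$ in the direction given by its sign.

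The probabilities remain nonnegative and become multiples of $2^{1-l}$. Every prefix sum of the means changes by $O(2^{-l})$. After the step $l=1$, all distributions are point masses and the total change is $O(1)$. This settles the special case.

In general, use seven rounds, fixing in round $c$ the variables $\omega_v$ with $v\equiv c\pmod7$. Let $\mathbf Y_u^c$ be the average of $\mathbf Y_u$ over the variables still free after round $c$, with $\mathbf Y_u^0=\mathbb E\mathbf Y_u$. Given the earlier rounds, $\mathbf Y_u^c-\mathbf Y_u^{c-1}$ is a mean-zero function of the unique $\omega_v$ with $v\equiv c\pmod 7$ and $|v-u|\le3$. Apply the special case to

$$\mathbf X_v=\frac1{14}\sum_{|u-v|\le3}(\mathbf Y_u^c-\mathbf Y_u^{c-1}).$$

A prefix sum of the differences $\mathbf Y_u^c-\mathbf Y_u^{c-1}$ equals $14$ times a prefix sum of the $\mathbf X_v$, up to at most six bounded terms. Summing over the rounds proves the lemma. □

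## III. Main Result

Given $\psi_1,\dots,\psi_{m+n-1}$ of modulus one, we form the Toeplitz matrix

$$\mathbf\Phi=\frac1{\sqrt m}\big[\psi_{n+i-i'}\big]_{1\le i\le m,\ 1\le i'\le n}.\tag{4}$$

Call $(I,h)$ *admissible* if $h\ge1$ is an integer, $I$ is an interval of at most $m$ integers, and both $I$ and $I+h$ lie in $[1,m+n-1]$. Define

$$R_\psi(I,h)=\sum_{t\in I}\psi_{t+h}\overline{\psi_t}.$$

Up to conjugation, the inner product of two distinct columns of (4) is $R_\psi(I,h)/m$ for an admissible pair.

We now describe the sequence. Let $L$ be the power of two with $\sqrt m\le L<2\sqrt m$, and let $p$ be a prime with $L<p<2L$. Put $d=3+\lceil\log n/\log p\rceil$. Since $p>\sqrt m$ and $n\ge m$,

$$d\le6\log n/\log m.\tag{5}$$

When $d<p$, take $\mathbf f=(f_u)$ from Lemma 2, extended by zero to all $u\in\mathbb Z$.

Let $\sigma$ be the smooth step that equals $0$ for $x\le0$, equals $1$ for $x\ge1$, and equals $\big(1+\exp(\frac1x-\frac1{1-x})\big)^{-1}$ in between. Put $w(x)=\sigma(x)-\sigma(x-2)$. This function equals $1$ on $[1,2]$ and vanishes outside $(0,3)$. Let $\lambda\approx2.405$ be the first positive zero of the Bessel function $J_0$.

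The design has *controls*

$$\omega_u=(s_u,b_{12u},\dots,b_{12u+11})\in\Omega=\{0,\dots,L-1\}\times\{0,1\}^{12}.$$

With $\tau_u=3u+s_u/L$, they determine the functions

$$a_u(\tau)=\sigma(\tau-\tau_u)-\sigma(\tau-\tau_{u+1}-1),\qquad\beta(\tau)=\pi\sum_{v\in\mathbb Z}b_v\,w(4\tau-v).$$

The following properties hold for all controls.

- **(P1)** The function $a_u$ vanishes outside $(3u,3u+6)$.
- **(P2)** We have $a_u=1$ on $[\tau_u+1,\tau_{u+1}+1]$, and these intervals cover $\mathbb R$.
- **(P3)** On $[3u,3u+3]$, we have $a_u(\tau)=\sigma(\tau-\tau_u)$ and $a_{u-1}(\tau)=1-\sigma(\tau-\tau_u-1)$. All other amplitudes vanish there.

For $\mathbf y=(y_u)$ with $y_u\in\mathbb R/\mathbb Z$, set

$$\Gamma(\tau,\mathbf y)=\beta(\tau)+\lambda\sum_ua_u(\tau)\cos(2\pi y_u).$$

Our sequence is

$$\psi_t=e\Big(\frac{t^2}{2L}\Big)\exp\Big(\mathrm j\,\Gamma\Big(\frac tL,\frac{t\,\mathbf f}p\Big)\Big).\tag{6}$$

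**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $2\le m\le n$, one can compute, deterministically and in time polynomial in $n$, numbers $\psi_1,\dots,\psi_{m+n-1}$ of modulus one such that*

$$|R_\psi(I,h)|\le C\sqrt m\,\frac{\log n}{\log m}\tag{7}$$

*for every admissible pair. In particular, the matrix (4) satisfies*

$$\mu(\mathbf\Phi)\le\frac{C}{\sqrt m}\cdot\frac{\log n}{\log m}.\tag{8}$$

*Proof.* By (5), it suffices to achieve $R_\psi(I,h)=O(dL)$. If $d\ge p$, then $dL>m$ and any sequence of modulus one will do. Assume $d<p$ and use (6). Steps 1–3 hold for all controls. Step 4 fixes the controls once, for all $(I,h)$.

*Step 1: Localization.* For a lag $h$, define

$$G_h(\tau,\eta,\mathbf y)=\exp\big(\mathrm j\Gamma(\tau+\eta,\mathbf y+h\mathbf f/p)-\mathrm j\Gamma(\tau,\mathbf y)\big).$$

Then

$$\psi_{t+h}\overline{\psi_t}=e(h^2/(2L))\,e(ht/L)\,G_h(t/L,h/L,t\mathbf f/p).$$

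Only boundedly many terms of $\Gamma$ are active near any $\tau$. Hence all partial derivatives of $G_h$ up to any fixed order are bounded, uniformly in $h$, $L$, $\mathbf f$ and the controls.

Call $\{3uL,\dots,3uL+3L-1\}$ the $u$th *cell*. Let $U$ be the interval of those $u$ whose cells lie in $I$. Then $|U|\le m/(3L)\le L/3<p$, and these cells cover all but at most $6L$ points of $I$.

Put $\chi_u(\tau)=\sigma(\tau-3u)-\sigma(\tau-3u-3)$, which is supported in $[3u,3u+4]$. The sum $\sum_{u\in U}\chi_u(t/L)$ telescopes. It differs from the indicator of the union of these cells at no more than $2L$ integers, each time by at most $1$. Therefore

$$|R_\psi(I,h)|\le\Big|\sum_{u\in U}\sum_t\chi_u(t/L)\,G_h(t/L,h/L,t\mathbf f/p)\,e(ht/L)\Big|+8L.\tag{9}$$

Let $H=\lfloor h/(3L)\rfloor$ and

$$S=\{-1,0,1\}\cup\{H-1,H,H+1,H+2\}.$$

By (P1), $\chi_u(\tau)G_h(\tau,h/L,\mathbf y)$ involves only the variables $y_{u+i}$ with $i\in S$. For $u\in U$, admissibility gives $u\ge1$ and $3L(u+1+H)\le2n$. Thus $U+S\subset[-1,n]$.

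Expand in a Fourier series in these variables, of which there are at most seven:

$$\chi_u(\tau)G_h(\tau,h/L,\mathbf y)=\sum_{\boldsymbol\nu\in\mathbb Z^S}g_{u,\boldsymbol\nu}(\tau)\,e\Big(\sum_{i\in S}\nu_iy_{u+i}\Big).\tag{10}$$

Integrating by parts eight times in a variable with largest $|\nu_i|$ gives

$$g_{u,\boldsymbol\nu}^{(l)}(\tau)=O\big((1+\|\boldsymbol\nu\|_\infty)^{-8}\big),\qquad l=0,1,2.\tag{11}$$

These bounds are summable over $\boldsymbol\nu$.

*Step 2: Nonzero harmonics.* Suppose that $\boldsymbol\nu\not\equiv\mathbf0\pmod p$. Its term in (10) contributes to (9) the sum

$$\sum_{u\in U}\sum_tg_{u,\boldsymbol\nu}(t/L)\,e\Big(t\Big(\frac hL+\frac1p\sum_{i\in S}\nu_if_{u+i}\Big)\Big).$$

By Lemma 2, each residue of $\sum_i\nu_if_{u+i}$ occurs for at most $56d$ values $u\in U$. Lemma 1 and (11) therefore bound this contribution by a constant times

$$\frac{dL}{(1+\|\boldsymbol\nu\|_\infty)^{8}}\sum_{c=0}^{p-1}\Big(1+L\Big\|\frac hL+\frac cp\Big\|\Big)^{-2}.$$

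The sum over $c$ is at most $2\sum_{l\ge0}(1+l/2)^{-2}$, because the frequencies are spaced by $1/p>1/(2L)$. Summing over $\boldsymbol\nu$ gives $O(dL)$.

The nonzero vectors $\boldsymbol\nu\equiv\mathbf0\pmod p$ contribute $O(|U|Lp^{-8})=O(1)$ in total, by (11) and the trivial bound.

*Step 3: The zero harmonic at long lags.* Let $M_h(\tau,\eta)$ be the average of $G_h(\tau,\eta,\mathbf y)$ over $\mathbf y$. It has the same derivative bounds as $G_h$. For complex $z$ we have $\int_0^1\exp(\mathrm j\operatorname{Re}(ze(y)))\,dy=J_0(|z|)$, so

$$M_h(\tau,\eta)=\exp\big(\mathrm j\beta(\tau+\eta)-\mathrm j\beta(\tau)\big)\prod_uJ_0\Big(\lambda\big|a_u(\tau+\eta)e(hf_u/p)-a_u(\tau)\big|\Big).\tag{12}$$

The remaining contribution to (9) is $L\sum_{u\in U}Y_u(h)$, where

$$Y_u(h)=\frac1L\sum_t\chi_u(t/L)\,M_h(t/L,h/L)\,e(ht/L).$$

Suppose that $h\ge6L$. Given $\tau$, property (P2) provides $u$ with $a_u(\tau)=1$. Then $a_u(\tau+h/L)=0$ by (P1). Hence (12), with $\eta=h/L$, contains the factor $J_0(\lambda)=0$. So every $Y_u(h)$ vanishes, and the theorem holds for these lags.

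*Step 4: Choice of the controls.* For $0<h<6L$, Lemma 1 gives

$$Y_u(h)=O\big((1+L\|h/L\|)^{-14}\big).$$

Collect the real and imaginary parts of these numbers in a vector $\mathbf Y_u$, in order of increasing $L\|h/L\|$. This integer takes each value for at most $12$ lags. Thus a coordinate in position $i$ has $i\le24(1+L\|h/L\|)$, and $\mathbf Y_u$ is decaying after division by an absolute constant.

Only the values of the amplitudes and of $\beta$ on $[3u,3u+10]$ enter $\mathbf Y_u$. By (P3) and the support of $w$, these depend only on $\omega_{u-1},\dots,\omega_{u+3}$. Also, $|\Omega|=2^{12}L$ is a power of two. Applying Lemma 4 to $\mathbf Y_0,\dots,\mathbf Y_n$, we obtain in polynomial time controls for which

$$\sum_{u\in U}Y_u(h)=\sum_{u\in U}\mathbb EY_u(h)+O(1)\tag{13}$$

for all intervals $U\subset\{0,\dots,n\}$ and all $0<h<6L$. It remains to prove that

$$L\sum_{u\in U}\mathbb EY_u(h)=O(L)\tag{14}$$

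for the intervals $U$ of Step 1.

*Step 5: The mean at short lags.* First let $L/2\le h<6L$. Given $\tau$, choose $v$ with $4\tau-v\in[1,2)$. Then $w(4\tau-v)=1$ and $w(4(\tau+h/L)-v)=0$. The bit $b_v$ enters $M_h(\tau,h/L)$ only through the factor $(-1)^{b_v}$. Hence $\mathbb EY_u(h)=0$.

Now let $0<h<L/2$. The function

$$\chi_u(\tau)\big(M_h(\tau,h/L)-M_h(\tau,0)\big)$$

and its derivative are $O(h/L)$. By Lemma 1 with $\kappa=1$, replacing $M_h(t/L,h/L)$ by $M_h(t/L,0)$ changes $LY_u(h)$ by $O(h/(1+h))=O(1)$. The total change over $U$ is $O(L)$.

We may also remove the weights $\chi_u$ at a cost of $2L$, as in Step 1. It therefore suffices to bound

$$\sum_{t=A}^{B-1}W(t)\zeta^t,\qquad W(t)=\mathbb EM_h(t/L,0),\quad\zeta=e(h/L),$$

where $\{A,\dots,B-1\}$ is a union of cells.

For $3uL\le t\le3uL+3L$, equation (12) and (P3) give $M_h(t/L,0)=F_u(t-3uL-s_u)$, where

$$F_u(z)=J_0\big(\lambda\,\sigma(z/L)\,|e(hf_u/p)-1|\big)\;J_0\big(\lambda\,(1-\sigma(z/L-1))\,|e(hf_{u-1}/p)-1|\big).$$

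The function $F_u$ does not depend on the controls. For integer $z$, the difference $\Delta_u(z)=F_u(z+1)-F_u(z)$ vanishes unless $0\le z<2L$. For each $s_u\in\{0,\dots,L-1\}$, the translate of this range by $3uL+s_u$ lies in the $u$th cell. Averaging over $s_u$, and using $\zeta^L=1$ and $\zeta\ne1$, we get

$$\sum_{t=3uL}^{3uL+3L-1}\big(W(t+1)-W(t)\big)\zeta^t=\Big(\frac1L\sum_{s=0}^{L-1}\zeta^s\Big)\sum_z\Delta_u(z)\zeta^z=0.$$

Summation by parts now yields

$$(\zeta-1)\sum_{t=A}^{B-1}W(t)\zeta^t=W(B)\zeta^B-W(A)\zeta^A.$$

Since $|W|\le1$ and $|\zeta-1|\ge4/L$, the sum has modulus at most $L/2$. This proves (14). Combining (9), Step 2, (13) and (14) gives $R_\psi(I,h)=O(dL)$ for the short lags too. □

The phases in (6) are not confined to a prescribed alphabet. We next round them, using the method of conditional expectations and the splitting into independent sums from [4].

**Theorem 3.** *There is an absolute constant $C'$ with the following property. For all integers $2\le m\le n$ and $Q\ge3$, one can compute, deterministically and in time polynomial in $n$ and $Q$, $Q$th roots of unity $z_1,\dots,z_{m+n-1}$ such that*

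$$|R_z(I,h)|\le C'\sqrt m\Big(\frac{\log n}{\log m}+\frac{\sqrt{\log n}}Q\Big)$$

*for every admissible pair. If also $Q\ge\sqrt{\log m}$, then (7) and (8) hold for this sequence with $C$ replaced by $2C'$.*

*Proof.* Take $\psi$ from Theorem 2, and put $\rho=\cos(\pi/Q)$. The point $\rho\psi_t$ lies on the circle inscribed in the polygon of $Q$th roots of unity. Its component along the nearest vertex is at least $\rho^2\ge\cos(2\pi/Q)$. It therefore lies in the triangle formed by that vertex and its two neighbors. Choose independent random $z_t$, supported on these three roots, with $\mathbb Ez_t=\rho\psi_t$. The possible values of $z_{t+h}\overline{z_t}$ then form a set of diameter at most $\delta=8\pi/Q$.

For an admissible $(I,h)$, split $I$ into two classes according to the parity of $\lfloor t/h\rfloor$. Within a class, the pairs $\{t,t+h\}$ are disjoint. For each class and each $\alpha\in\{\pm1,\pm\mathrm j\}$, define

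$$Z=\operatorname{Re}\Big(\alpha\sum_{t\text{ in the class}}\big(z_{t+h}\overline{z_t}-\rho^2\psi_{t+h}\overline{\psi_t}\big)\Big).$$

There are at most $K=8(2n)^3$ such variables. Each is a sum of at most $m$ independent mean-zero terms, and each term ranges in an interval of length $\delta$. Hoeffding's lemma [20] bounds the moment generating function of such a term at $\theta>0$ by $\exp(\theta^2\delta^2/8)$. Hence

$$\mathbb E\sum_Z\exp(\theta Z)\le K\exp(\theta^2m\delta^2/8).$$

Fix the $z_t$ one at a time, never increasing the conditional expectation of $\sum_Z\exp(\theta Z)$. Each summand factors over disjoint pairs, so these expectations are computable in polynomial time. With $\theta=\sqrt{8\log K/(m\delta^2)}$, the final sequence satisfies $Z\le\delta\sqrt{(m\log K)/2}$ for every $Z$. Thus

$$R_z(I,h)=\rho^2R_\psi(I,h)+O\big(\sqrt{m\log n}/Q\big),$$

which proves the first claim. For the second, note that $\sqrt{\log n/\log m}\le\log n/\log m$. □

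Since the right side of (1) is at least $1/\sqrt{2m}$ for $n\ge2m$, we obtain the optimal order.

**Corollary 1.** *Let $m\ge2$, $2m\le n\le m^r$ and $Q\ge\max\{3,\sqrt{\log m}\}$. The Toeplitz matrix generated by the sequence of Theorem 3 satisfies*

$$\frac1{\sqrt{2m}}\le\mu(\mathbf\Phi)\le\frac{2C'r}{\sqrt m},\qquad\delta_k\le\frac{2C'r(k-1)}{\sqrt m}.$$

*For fixed $r$, its coherence is within a constant factor of the minimum over all complex $m\times n$ matrices with unit-norm columns.*

Because (7) covers all intervals of length at most $m$, it also yields pilot families for several transmitters.

**Corollary 2.** *For all integers $m\ge2$ and $K\ge1$, one can construct in time polynomial in $Km$ a family of $K$ unit-modulus sequences of length $m$ whose aperiodic cross-correlations and off-peak aperiodic autocorrelations have modulus at most*

$$C\sqrt m\Big(1+\frac{\log K}{\log m}\Big).$$

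*Proof.* Apply Theorem 2 with $n=Km$, and cut $\psi_1,\dots,\psi_{Km}$ into $K$ consecutive blocks. Each of these correlations equals $R_\psi(I,h)$, or its conjugate, for an admissible pair. □

## IV. Comparison of the Guarantees

The table lists the orders of the coherence bounds as $m\to\infty$, with $r$ fixed. The first four rows are upper bounds for constant-modulus Toeplitz matrices.

| Design | $n\approx2m$ | $n\approx m^{3/2}$ | $n\approx m^r$, $r\ge2$ |
|---|---|---|---|
| Cubic phase [3] | $\sqrt{\log m/m}$ | $m^{-1/4}\sqrt{\log m}$ | trivial |
| Maximal-length sequences, from [8] | $m^{-1/2}$ | $m^{-1/4}$ | trivial |
| Random signs [4] | $\sqrt{\log m/m}$ | $\sqrt{\log m/m}$ | $\sqrt{\log m/m}$ |
| Theorems 2 and 3 | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| Welch lower bound (1) | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |

This comparison is asymptotic, and we report no simulations. The constants in Lemma 3 and in the derivative bounds are large, so we claim no advantage at the matrix sizes tested in [3]. Our controls also come from an algorithm, whereas the entries in [3] have a closed form. Finally, when $\log n$ is of order $\log^2m$ or larger, the random bound is at least as good in order as (8).

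## V. Conclusion

We constructed deterministic constant-modulus Toeplitz matrices with coherence $O\big(\log n/(\sqrt m\log m)\big)$ for all $2\le m\le n$, using $O(\sqrt{\log m})$ phases. For fixed $r$ and $2m\le n\le m^r$, imposing both the Toeplitz structure and constant modulus therefore costs at most a constant factor in coherence. We have not determined the best dependence on $r$, or whether a fixed alphabet such as $\{\pm1\}$ suffices throughout this range.
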